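# A Sharp Threshold for Feasible Methods in Strongly Convex Cardinality Bound-Constrained Optimization with a Sparse Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty decomposition methods evaluate the objective at dense points, whereas hard thresholding and support search methods evaluate it only at sparse points. We determine the cost of this restriction for smooth, strongly convex objectives with condition number $\kappa$ whose minimizer over a box has at most $s$ nonzero entries. Suppose that evaluations are allowed only at points of the box with at most $k=ts$ nonzero entries, where $t\ge1$. Then there is an explicit threshold $\kappa_t$, with $\kappa_1=3+2\sqrt2$ and $\kappa_t\sim16t$. For $\kappa<\kappa_t$, a new deterministic algorithm converges linearly. For fixed $\kappa>\kappa_t$ and large $s$, every randomized method needs $e^{\Omega(s)}$ queries in the worst case to beat an explicit positive relative error by any fixed margin. This holds even if the method is given all derivatives and exact minimization over supports. The new algorithm approaches that error, so its value is exact. A decomposition method with a small fixed penalty converges linearly on the whole class for every $\kappa$, which gives an exponential separation between the two families.

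## 1 Introduction

Algorithms for cardinality-constrained optimization fall into two families. Iterative hard thresholding (IHT), the basic feasible search (BFS) and the zero-CW search (ZCWS) move from one sparse point to another [7, 8]. Penalty decomposition methods keep a dense copy of the variables, evaluate the objective there, and couple it to a sparse copy [12, 16].

The paper [1] proposes a quasi-Newton method of the second kind, PDA-QN, for problems that also have simple bounds. It reports that PDA-QN finds approximate global minimizers more reliably than IHT, BFS and ZCWS. Its theory, like that of the safeguarded variant [17], concerns stationarity. This leaves a basic question: does leaving the sparse set give an advantage that no better sparse method could recover? We answer it, with sharp constants, for strongly convex objectives with a sparse minimizer.

### 1.1 Problem Definition

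Consider
$$\min_{x\in C_{b\cap s}} f(x),\tag{P}$$
where
$$C_b=\{x\in\mathbb R^n: l\le x\le u\},\qquad C_s=\{x:\|x\|_0\le s\},\qquad C_{b\cap s}=C_b\cap C_s .$$
The bounds satisfy $l\le0<u$ and may be finite or infinite. We write $g=\nabla f$, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The function $f$ is twice continuously differentiable on $\mathbb R^n$, and $\mu I\preceq\nabla^2f\preceq LI$ for known constants $0<\mu<L$. We set $\kappa=L/\mu$.

**Assumption 2.** The minimizer $x^*$ of $f$ over $C_b$ satisfies $\|x^*\|_0\le s$.

Under these assumptions $x^*$ is the unique solution of (P). A method that may evaluate $f$ anywhere can ignore the cardinality constraint. Any difficulty in this class is therefore caused only by the restriction on evaluations.

We call a method *$k$-feasible* if it examines $f$ only at points of $C_{b\cap k}$ (Definition 2.1). Here $s\le k\le n$, and $t=k/s$.

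### 1.2 Main Contributions

#### 1.2.1 A Sharp Threshold

Let $\kappa_t>1$ solve
$$\frac{4\kappa_t}{(\kappa_t-1)^2}=\big(\sqrt t-\sqrt{t-1}\big)^2 .$$
The inequality $\kappa>\kappa_t$ is equivalent to
$$\kappa>3+2\sqrt2\quad\text{and}\quad t<t^*(\kappa):=\frac{(\kappa+1)^4}{16\kappa(\kappa-1)^2}.\tag{1}$$
In that case, define
$$\mathcal E(\kappa,t)=1-\frac{8\kappa}{(\kappa+1)^2\big(1+\sqrt{1-t/t^*(\kappa)}\big)}.\tag{2}$$
The *error* of an output $\hat x$ is $\|\hat x-x^*\|^2/\|x^*\|^2$. Under Assumptions 1 and 2 we prove the following.

(i) If $\kappa<\kappa_t$, a new $k$-feasible algorithm, called FDA, converges linearly to $x^*$ (Corollary 4.1).

(ii) If $\kappa>\kappa_t$ and $\eta>0$, FDA reaches error $\mathcal E(\kappa,t)+\eta$ after a number of gradient evaluations that depends only on $\kappa$, $t$ and $\eta$ (Corollary 4.2).

(iii) Fix $t$, $\kappa>\kappa_t$ and $\eta>0$, and let $s$ be large. On suitable instances of dimension $O(s)$, every randomized $k$-feasible method needs $e^{\Omega(s)}$ queries to get below error $\mathcal E(\kappa,t)-\eta$ (Theorem 4.2).

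For large $\kappa$ the transition is abrupt. Until $k$ reaches about $\kappa s/16$, the best attainable error exceeds $1-8/\kappa$, which is hardly better than returning the origin. Beyond that point it is zero.

#### 1.2.2 An Exponential Separation

One sweep of the two closed-form steps of [1], repeated with a scalar Hessian model and a small fixed penalty, converges linearly for every $\kappa$ (Proposition 2.1). Take $k=s$ and $\kappa>3+2\sqrt2$. On the instances in (iii), decomposition then needs $O(\kappa\log(1/\eta))$ gradients for error $\eta$. IHT, BFS, ZCWS and all other $s$-feasible methods need exponentially many queries.

#### 1.2.3 Scope

The lower bound is unconditional, but it is asymptotic in $s$. We do not settle the boundary case $\kappa=\kappa_t$, and we do not claim that the linear rate of FDA is optimal. The results do not cover the nonconvex test problems of [1] or its increasing penalty schedule. No numerical experiments are reported.

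### 1.3 Paper Organization

Section 2 fixes notation and reviews both families of methods. Section 3 introduces FDA. Section 4 states its convergence theory and the matching lower bound. Section 5 gives consequences and an extension to rank constraints, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries and Methodological Foundations

### 2.1 Notation and Elementary Facts

Let $\pi_b$ be the projection onto $C_b$. Let $H_k(x)$ keep $k$ entries of $x$ of largest magnitude and set the others to zero. Put
$$a=\frac{L+\mu}2,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad c=\frac1{\delta^2}-1=\frac{4\kappa}{(\kappa-1)^2}.$$
The eigenvalues of $aI-\nabla^2f$ lie in $[-a\delta,a\delta]$. Hence
$$\|a(x-v)-(g(x)-g(v))\|\le a\delta\|x-v\|,\tag{3}$$
and the map $T(y)=\pi_b(y-g(y)/a)$ is $\delta$-Lipschitz.

For $v\in C_b$, the reduced gradient $\hat g(v)$ has entries $\min(g_i(v),0)$ if $v_i=l_i$, $\max(g_i(v),0)$ if $v_i=u_i$, and $g_i(v)$ otherwise. Then $\hat g(x^*)=0$, and coordinatewise comparison gives
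$$\|\pi_b(v-\tau g(v))-v\|\le\tau\|\hat g(v)\|\qquad(\tau>0).\tag{4}$$

We also use
$$p_t=1-\sqrt{1-1/t},\qquad c_t=tp_t^2=\big(\sqrt t-\sqrt{t-1}\big)^2,$$
$$B(p)=1-tp(2-p),\qquad \chi(p)=tp^2-(1+c)p+c .$$
Direct calculation shows that $B\ge0$ on $[0,p_t]$ and that
$$B(p_t)=0,\qquad 2tp_t=1+c_t,\qquad \chi(p)=(1-p)(c+1-2tp)-B(p).\tag{5}$$

The condition $\kappa>\kappa_t$ means $c<c_t$. Since $c_t\in(0,1]$ and $t=(1+c_t)^2/(4c_t)$, this holds exactly when $c<1$ and $t<(1+c)^2/(4c)$. That is (1).

In this case $\chi$ has two distinct positive roots. The smaller one is $p_-=1-\mathcal E(\kappa,t)$, and $p_-\le2c/(1+c)<1$. By (5), $\chi(p_t)=(1-p_t)(c-c_t)\le0$. Therefore
$$p_-\le p_t,\qquad c+1-2tp_->0,\qquad \frac{B(p_-)}{c+1-2tp_-}=\mathcal E(\kappa,t).\tag{6}$$

### 2.2 Feasible Methods

**Definition 2.1.** A *$k$-feasible method* knows $\mu,L,s,k$ and the box, and learns about $f$ only through queries. A query is a closed proper convex function $h$ whose effective domain lies in $C_{b\cap k}$. The answer is the minimizer $y$ of $f+h$, together with $f(y)$ and all derivatives of $f$ that exist at $y$. The method may be randomized and may use unlimited memory and computation. Its output may be any vector of $\mathbb R^n$.

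The indicator of a single point gives an ordinary evaluation. Other choices of $h$ give exact coordinate searches and exact minimization over a support, with or without regularization. The definition thus covers IHT, BFS, ZCWS, and greedy or Newton-type methods whose working supports have size at most $k$.

The closest earlier results concern particular methods in this class.

- Jain, Tewari and Kar [11] proved that $k=O(\kappa^2s)$ suffices for IHT.
- Shen and Li [20] found the exact expansion factor of $H_k$. Combined with (3), it gives convergence of IHT for $k>(\kappa^2-1)^2s/(16\kappa^2)$, and for $k=s$ when $\kappa<2+\sqrt5$.
- Liu and Barber [15] obtained $k=O(\kappa s)$ with another thresholding operator and proved it optimal within their class of thresholding iterations.
- Axiotis and Sviridenko [4, 5] obtained $k=O(\kappa s)$ by adaptive regularization.

The guarantees in [4, 5, 11, 15] need only restricted curvature bounds and do not use Assumption 2. Our upper bounds therefore do not supersede them in their setting. Our lower bound does apply there, since it concerns a smaller class of objectives.

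Lin, Mirrokni and Woodruff [13] showed that, under a Small-Set Expansion hypothesis, polynomial-time algorithms for sparse least squares cannot achieve $k=O(\kappa^{1-\gamma}s)$ for any fixed $\gamma>0$. That barrier is computational, and their instances violate Assumption 2. We know of no earlier sharp bound for all $k$-feasible methods.

### 2.3 Penalty Decomposition

Take the closed-form steps of [1, Section 3.2] with Hessian model $aI$ and fixed penalty $\rho=\mu/2$, and project the first block onto the box:
$$y^j\in\operatorname*{argmin}_{y\in C_{b\cap s}}\|x^j-y\|,\qquad x^{j+1}=\pi_b\!\left(\frac{ax^j+\rho y^j-g(x^j)}{a+\rho}\right).\tag{7}$$
The gradient is evaluated at $x^j$, which is generally dense. The following elementary estimate serves as our benchmark.

**Proposition 2.1.** Under Assumption 1, every $v\in C_{b\cap s}$ satisfies $\|y^j-v\|\le2\|x^j-v\|$ and
$$\|x^j-v\|\le\Big(1-\frac1{\kappa+2}\Big)^j\|x^0-v\|+\frac2\mu\|\hat g(v)\| .$$
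If $\pi_b$ is omitted, as in [1], the same holds with $g(v)$ in place of $\hat g(v)$.

## 3 A Feasible Decomposition Method

FDA also keeps a dense block $x$ and a sparse block $y$, but it evaluates the gradient at $y$. Applying such gradients to a dense copy is familiar from pruning with feedback [14]. To reach the threshold, we combine this with a specific coupling term and a shrinkage step that limits how dense $x$ can become.

### 3.1 Closed-form Shrinkage of the Dense Block

Let $\gamma\in(0,1)$ and $w\in\mathbb R^n$. We define $x=F_\gamma(w)$ together with weights $z\in[0,1]^n$.

If $\|w\|_0\le s$, set $x=w$ and let $z$ be the indicator of its support. Otherwise choose $\tau>0$ such that the numbers
$$z_i=\min\Big\{1,\max\Big\{0,\frac{|w_i|/\tau-\gamma}{1-\gamma}\Big\}\Big\}$$
sum to $s$. Then set
$$x_i=\begin{cases}w_i,&z_i=1,\\ \operatorname{sign}(w_i)\,\tau z_i,&z_i<1.\end{cases}$$
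The sum of the $z_i$ is continuous and piecewise linear in $1/\tau$, and it ranges from $0$ to $\|w\|_0$. So $\tau$ exists and can be found by sorting. Each $x_i$ lies between $0$ and $w_i$. In both cases put
$$\Omega=\sum_{i:\,z_i>0}x_i^2\Big(\frac1{z_i}-1\Big).\tag{8}$$

This operator is firm thresholding [9] with a data-dependent level. It arises from the convex envelopes studied in [2, 3]. We need the following inequality, which we prove directly.

**Lemma 3.1.** For $x=F_\gamma(w)$ and every $v\in C_s$,
$$(1-\gamma)\|x-v\|^2+\gamma\Omega\le\|w-v\|^2-\|w-x\|^2 .$$

### 3.2 Error of the Sparse Block

The quantity $\Omega$ gained in Lemma 3.1 pays for the loss caused by hard thresholding.

**Lemma 3.2.** Let $z\in[0,1]^n$ satisfy $\sum_iz_i\le s$. Let $x_i=0$ whenever $z_i=0$, and define $\Omega$ by (8). For every $p\in[0,p_t]$,
$$\|x-H_k(x)\|^2\le B(p)\|x\|^2+tp^2\,\Omega .$$

At $p=p_t$ this reads $\|x-H_k(x)\|^2\le c_t\Omega$, which is the source of the threshold $c=c_t$.

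### 3.3 The Algorithm

**Algorithm 1: Feasible Decomposition Algorithm (FDA)**

1. **Tuning parameters:** $p\in(0,p_t]$ and $0<\varepsilon\le\min\{1,2tp\}$ such that
$$\Delta:=c+(1+\varepsilon)^2(1-2tp)>0 .$$
2. Set $x^0=0$ and
$$\alpha=\frac{\varepsilon}{1+\varepsilon},\quad \sigma=\alpha\delta^2,\quad \xi=\sigma(1+\varepsilon)^2,\quad \omega=\xi B(p),\quad \gamma=\frac{\xi tp^2}{1+\omega}.$$
3. **For** $j=0,1,2,\dots$ compute
$$\begin{aligned}
y^j&=H_k(x^j),\\
w^j&=\pi_b\big((1-\alpha)x^j+\alpha T(y^j)+\sigma(x^j-y^j)\big),\\
x^{j+1}&=F_\gamma\big(w^j/(1+\omega)\big).
\end{aligned}$$

Each iteration costs one gradient, at $y^j$, and $O(n\log n)$ further operations. When there are no bounds,
$$w^j=x^j-\frac\alpha a\Big(g(y^j)+\frac{2\mu L}{\mu+L}(x^j-y^j)\Big).$$
This is a penalty step whose penalty parameter is the harmonic mean of $\mu$ and $L$.

## 4 Convergence Analysis and Lower Bound

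### 4.1 Convergence of FDA

**Theorem 4.1.** Under Assumption 1, FDA is well defined and $k$-feasible. If Assumption 2 also holds, then
$$\|x^j-x^*\|^2\le\left((1+\sigma\Delta)^{-j}+\frac{(1+\varepsilon)^2B(p)}{\Delta}\right)\|x^*\|^2 .$$

Below the threshold, the second term can be made to vanish. The method is also stable when Assumption 2 holds only approximately.

**Corollary 4.1.** Let Assumption 1 hold with $\kappa<\kappa_t$, so that $\theta:=c_t/c<1$. Run FDA with $p=p_t$ and $\varepsilon=(1-\theta)/4$. For every $v\in C_{b\cap s}$,
$$\|x^j-v\|\le\Big(1+\frac{(1-\theta)^2}{12\kappa}\Big)^{-j/2}\|v\|+\frac{15\,\|\hat g(v)\|}{(1-\theta)\mu}.$$
Under Assumption 2, both $x^j$ and the feasible points $H_s(x^j)$ converge linearly to $x^*$.

**Corollary 4.2.** Let Assumptions 1 and 2 hold with $\kappa>\kappa_t$, and let $\eta>0$. There are $\varepsilon$ and $J$, depending only on $\kappa,t,\eta$, such that FDA with $p=p_-$ satisfies
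$$\|x^j-x^*\|^2\le(\mathcal E(\kappa,t)+\eta)\|x^*\|^2\qquad(j\ge J).$$

### 4.2 A Matching Lower Bound

The hard objectives look like a fixed quadratic with a dense minimizer $\bar x$. The true minimizer is the indicator of a random set. Hiding a random set behind a symmetric function is a known device in oracle complexity; see, for example, [10].

Here the set cannot be hidden everywhere, because (7) finds it. It can be hidden at points that are far enough from $\bar x$, and all sparse points are far from $\bar x$. The next lemma gives the required distance.

**Lemma 4.1.** Let $d\in\mathbb R^n\setminus\{0\}$, $\lambda>\sqrt c$ and
$$0<\zeta\le\frac{\delta(\lambda^2-c)}{8(\lambda+1)}.$$
Define
$$G(d)=\{r:\ \|r\|\ge\lambda\|d\|,\ \ |\langle r,d\rangle|\le\zeta\|r\|\|d\|\}.$$
There is $\varphi\in C^\infty(\mathbb R^n)$ that vanishes on a neighborhood of $G(d)$ and satisfies
$$-I\preceq\nabla^2\varphi\preceq I,\qquad \varphi(d)=\frac{\|d\|^2}{2\delta},\qquad \nabla\varphi(d)=\frac d\delta .$$

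**Theorem 4.2.** Fix $t\ge1$, $\kappa>\kappa_t$ and $\eta>0$. There are $\beta>0$ and $s_0$ such that, for each $s\ge s_0$, the following holds in some dimension $n\le s/p_-$.

For every $\mu>0$, with $L=\kappa\mu$, and every box with $l\le0<u$, there is a finite family of $C^\infty$ objectives satisfying Assumptions 1 and 2, with $x^*\neq0$, $f(x^*)=0$ and $g(x^*)=0$. Apply any $k$-feasible method with $k\le ts$ and at most $e^{\beta s}$ queries to a uniformly random member of the family. With probability at least $1-e^{-\beta s}$, its output $\hat x$ has both of the following properties:

(i) $\|\hat x-x^*\|^2\ge(\mathcal E(\kappa,t)-\eta)\|x^*\|^2$;

(ii) if $\hat x\in C_{b\cap k}$, then
$$\frac{f(\hat x)-f(x^*)}{f(0)-f(x^*)}\ge1-tp_--\eta .$$

The quotient in (ii) is the performance measure of [1, equation (33)], with the origin as starting point. For $k=s$ we have $p_-=c$, so both bounds equal $1-4\kappa/(\kappa-1)^2$ up to $\eta$.

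Enumerating all supports solves these instances with $\binom ns=e^{O(s)}$ queries, so the order of the exponent is correct. The hard objectives cannot be quadratic, because $n+1$ evaluations at $1$-sparse points determine a quadratic.

## 5 Consequences and Extensions

### 5.1 Size of the Effect

Table 1 evaluates the formulas above. The single gradient step $T(0)$ already has error at most $\delta^2$. For large $\kappa$, an $s$-feasible method with subexponentially many queries can barely improve on this step.

| $\kappa$ | $k/s$ sufficient for IHT by [20] | sharp ratio $t^*(\kappa)$ | $\delta^2$ | $\mathcal E(\kappa,1)$ | $\mathcal E(\kappa,t)$ as $t\uparrow t^*$ |
|---|---|---|---|---|---|
| 10 | 6.13 | 1.13 | 0.669 | 0.506 | 0.339 |
| 100 | 625 | 6.64 | 0.961 | 0.959 | 0.922 |
| 1000 | 62500 | 62.9 | 0.996 | 0.996 | 0.992 |

*Table 1: Support ratios and errors, rounded.*

### 5.2 Hessian Approximations

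Suppose that $\mu D\preceq\nabla^2f\preceq LD$ for a known positive diagonal matrix $D$. The substitution $x\mapsto D^{1/2}x$ preserves supports and maps boxes to boxes. The upper bounds therefore hold in the corresponding weighted norm.

No Hessian approximation can circumvent Theorem 4.2, since Definition 2.1 already supplies the exact Hessian at every queried point.

### 5.3 Rank Constraints

**Proposition 5.1.** Replace $\mathbb R^n$ by $\mathbb R^{n\times n}$ with the Frobenius norm, remove the bounds, and replace $\|\cdot\|_0$ by the rank. Let $H_k$ and $F_\gamma$ act on singular values. Then Theorems 4.1 and 4.2 and Corollaries 4.1 and 4.2 remain valid.

Thus, under the matrix versions of Assumptions 1 and 2, the same threshold governs all methods that evaluate the objective only at matrices of rank at most $k$.

## 6 Conclusion

For smooth, strongly convex objectives with a sparse minimizer, evaluating only at $k$-sparse points has a precise cost. If $\kappa<\kappa_t$, linear convergence is possible. If $\kappa>\kappa_t$, the best worst-case error with subexponentially many queries is $\mathcal E(\kappa,t)$, asymptotically in $s$. One algorithm attains both bounds.

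Decomposition with a small fixed penalty has no such threshold on this class. Its dense evaluations provide information that no feasible method can obtain efficiently in the worst case.

## 7 Appendix

### 7.1 Proof of Proposition 2.1

Since $v$ is feasible, $\|y^j-x^j\|\le\|v-x^j\|$. Hence $\|y^j-v\|\le2\|x^j-v\|$.

Let $v'=\pi_b(v-g(v)/(a+\rho))$. By (3) and the nonexpansiveness of $\pi_b$,
$$\|x^{j+1}-v'\|\le\frac{a\delta+2\rho}{a+\rho}\|x^j-v\|=\frac{\kappa+1}{\kappa+2}\|x^j-v\| .$$
By (4), $\|v'-v\|\le\|\hat g(v)\|/(a+\rho)$. Sum the geometric series and use $(\kappa+2)/(a+\rho)=2/\mu$. The argument without $\pi_b$ is identical. ∎

### 7.2 Proof of Lemma 3.1

The claim is equivalent to
$$\sum_ib_i\ge\gamma\Omega,\qquad b_i:=2(w_i-x_i)(x_i-v_i)+\gamma(x_i-v_i)^2 .$$
If $\|w\|_0\le s$, then $x=w$ and $\Omega=0$, so the claim holds.

Otherwise, checking the cases $z_i=0$, $0<z_i<1$ and $z_i=1$ gives
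$$|w_i-x_i|\le\gamma\tau(1-z_i),\qquad (w_i-x_i)x_i=\gamma\tau^2z_i(1-z_i),\qquad |x_i|\ge\tau z_i .$$
It also gives $\Omega=\tau^2\sum_iz_i(1-z_i)$.

If $v_i=0$, then
$$b_i\ge2\gamma\tau^2z_i(1-z_i)+\gamma\tau^2z_i^2=\gamma\tau^2\big(z_i(1-z_i)+z_i\big).$$
If $v_i\ne0$, completing the square gives
$$b_i\ge-\frac{(w_i-x_i)^2}{\gamma}\ge-\gamma\tau^2(1-z_i)^2=\gamma\tau^2\big(z_i(1-z_i)+z_i-1\big).$$
Since $\sum_iz_i=s$, summation yields
$$\sum_ib_i\ge\gamma\Omega+\gamma\tau^2(s-\|v\|_0)\ge\gamma\Omega .\qquad∎$$

### 7.3 Proof of Lemma 3.2

Put $q_i=\min\{1,tz_i\}$. These numbers lie in $[0,1]$ and sum to at most $k$. Therefore $\|H_k(x)\|^2\ge\sum_iq_ix_i^2$.

For $z_i>0$ we claim that
$$q_i\ge2tp-\frac{tp^2}{z_i}.$$
If $q_i=tz_i$, this follows from $(z_i-p)^2\ge0$. If $q_i=1$, the right side is at most $tp(2-p)=1-B(p)\le1$. Hence
$$\|x-H_k(x)\|^2\le\sum_{z_i>0}\Big(1-2tp+\frac{tp^2}{z_i}\Big)x_i^2=B(p)\|x\|^2+tp^2\Omega .\qquad∎$$

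### 7.4 Proof of Theorem 4.1

*Parameters.* Set
$$M=(1+\omega)(1-\gamma)=1+\xi(1-2tp)=1-\sigma c+\sigma\Delta .$$
We have $\sigma c=\alpha(1-\delta^2)<1$ and $\Delta>0$. Thus $M>1-\sigma c>0$, and $\gamma\in(0,1)$.

Let $\nu=(1-\sigma c)/M$. Since $2tp\ge\varepsilon$, we have $(1+\varepsilon)(1-2tp)\le1$. Also $\xi=\varepsilon(1+\varepsilon)\delta^2$. It follows that
$$M\le1+\varepsilon\delta^2=(1+\varepsilon)(1-\sigma c).$$
Consequently
$$\frac1{1+\varepsilon}\le\nu\le\frac1{1+\sigma\Delta},\qquad M(1-\nu)=\sigma\Delta .\tag{9}$$

*Feasibility.* We have $w^j\in C_b$. Division by $1+\omega$, the map $F_\gamma$ and the map $H_k$ all move each coordinate toward zero. Hence $x^j\in C_b$ and $y^j\in C_{b\cap k}$.

*The potential.* Fix any $v\in C_{b\cap s}$. Let $\Omega_j$ be the quantity (8) associated with $x^j$, with $\Omega_0=0$. Define
$$P_j=\omega\|x^j\|^2+\xi tp^2\Omega_j,\qquad E_j=M\|x^j-v\|^2+P_j .$$

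*The shrinkage step.* Put $\tilde w=w^j/(1+\omega)$. The function
$$x\mapsto(1+\omega)\|\tilde w-x\|^2-\|w^j-x\|^2-\omega\|x\|^2$$
is constant. Apply Lemma 3.1 to $\tilde w$ and multiply by $1+\omega$. This gives
$$M\|x^{j+1}-v\|^2+\xi tp^2\Omega_{j+1}\le\|w^j-v\|^2+\omega\|v\|^2-\|w^j-x^{j+1}\|^2-\omega\|x^{j+1}\|^2 .$$
In particular,
$$E_{j+1}\le\|w^j-v\|^2+\omega\|v\|^2.\tag{10}$$

*The gradient step.* Write $d=x^j-v$ and $e=y^j-x^j$. Since $\sigma/(1-\alpha)=\varepsilon\delta^2$, the argument of $\pi_b$ in the definition of $w^j$ equals
$$v+R+\alpha(T(v)-v),\qquad R:=(1-\alpha)(d-\varepsilon\delta^2e)+\alpha\big(T(y^j)-T(v)\big).$$
By convexity of the squared norm and the Lipschitz bound for $T$,
$$\begin{aligned}
\|R\|^2&\le(1-\alpha)\|d-\varepsilon\delta^2e\|^2+\sigma\|d+e\|^2\\
&=(1-\sigma c)\|d\|^2+\sigma(1+\varepsilon\delta^2)\|e\|^2 .
\end{aligned}$$
The terms in $\langle d,e\rangle$ cancel, which is the purpose of the coupling coefficient $\sigma$.

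Lemma 3.2 gives $\xi\|e\|^2\le P_j$. Together with (9),
$$\|R\|^2\le(1-\sigma c)\|d\|^2+\frac{P_j}{1+\varepsilon}\le\nu E_j .$$
The projection $\pi_b$ does not increase the distance to $v$. Using (4) and (10), we obtain
$$E_{j+1}\le\Big(\sqrt{\nu E_j}+\frac\alpha a\|\hat g(v)\|\Big)^2+\omega\|v\|^2.\tag{11}$$

*Conclusion.* Under Assumption 2, take $v=x^*$. Then $\hat g(v)=0$ and $E_0=M\|x^*\|^2$. Iterating (11) gives
$$\|x^j-x^*\|^2\le\frac{E_j}M\le\Big(\nu^j+\frac{\omega}{M(1-\nu)}\Big)\|x^*\|^2 .$$
Now use (9) and $\omega=\sigma(1+\varepsilon)^2B(p)$. ∎

### 7.5 Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, identity (5) gives $\omega=0$ and $2tp_t\ge1\ge\varepsilon$. Since $\varepsilon\le1/4$, we have $(1+\varepsilon)^2\le1+\frac9{16}(1-\theta)$. Therefore
$$\Delta=c\big(1-\theta(1+\varepsilon)^2\big)\ge\tfrac7{16}(1-\theta)c>0 ,$$
and the parameters are admissible.

Moreover, $\alpha\ge(1-\theta)/5$ and $\delta^2c=1-\delta^2\ge1/\kappa$. Hence
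$$\sigma\Delta\ge\frac{(1-\theta)^2}{12\kappa},\qquad 1-\sqrt\nu\ge\frac{1-\nu}2\ge\frac{(1-\theta)^2}{26\kappa}.$$
Taking square roots in (11) and iterating gives
$$\|x^j-v\|\le\nu^{j/2}\|v\|+\frac{\alpha\|\hat g(v)\|}{a\sqrt M\,(1-\sqrt\nu)}.$$
The stated bound follows from $\alpha\le(1-\theta)/4$, $a\ge L/2$ and $M\ge1-\alpha\ge4/5$. Finally, $H_s(x^j)\in C_{b\cap s}$ and $\|H_s(x^j)-x^*\|\le2\|x^j-x^*\|$.

For Corollary 4.2, (6) shows that $p=p_-$ is admissible for all small $\varepsilon$. It also shows that $(1+\varepsilon)^2B(p_-)/\Delta\to\mathcal E(\kappa,t)$ as $\varepsilon\to0$. Choose $\varepsilon$ so that this ratio is at most $\mathcal E(\kappa,t)+\eta/2$. Then choose $J$ with $(1+\sigma\Delta)^{-J}\le\eta/2$ and apply Theorem 4.1. ∎

### 7.6 Proof of Lemma 4.1

We use the extension theorem of Wells [21]; see also [6].

> Let $A\subset\mathbb R^n$ be closed. Suppose that $\phi:A\to\mathbb R$ and $\Gamma:A\to\mathbb R^n$ satisfy
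> $$\Big|\phi(x)-\phi(x')-\tfrac12\langle\Gamma(x)+\Gamma(x'),x-x'\rangle\Big|\le\tfrac14\|x-x'\|^2-\tfrac14\|\Gamma(x)-\Gamma(x')\|^2\tag{12}$$
> for all $x,x'\in A$. Then $\phi$ extends to a function on $\mathbb R^n$ whose gradient is $1$-Lipschitz and equals $\Gamma$ on $A$.

By scaling, assume $\|d\|=1$. Let $A_0$ be the closed $\zeta$-neighborhood of $G(d)$, and let $A_1$ be the closed ball of radius $\zeta$ about $d$. Prescribe $\phi=0$ and $\Gamma=0$ on $A_0$. On $A_1$, prescribe
$$\phi(x)=\frac{\langle d,x\rangle-1/2}{\delta},\qquad \Gamma(x)=\frac d\delta .$$
Within either set, both $\phi$ is affine and $\Gamma$ is its gradient, so (12) holds.

Now take $x=d+e\in A_1$ and $x'=r+e'\in A_0$, where $r\in G(d)$ and $\|e\|,\|e'\|\le\zeta$. Inequality (12) becomes
$$\frac2\delta|\langle d,r+e+e'\rangle|\le\|d-r+e-e'\|^2-\frac1{\delta^2}.\tag{13}$$
Put $m=\|r\|\ge\lambda$. The left side is at most $2\zeta(m+2)/\delta$. The right side is at least
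$$1+m^2-2\zeta m-4\zeta(1+m)-\delta^{-2}=m^2-c-\zeta(6m+4).$$
It is therefore enough that $m^2-c\ge8\zeta(m+1)/\delta$. This holds by the choice of $\zeta$, since $(m^2-c)/(m+1)$ increases with $m$. Inequality (13) also shows that $A_0$ and $A_1$ are disjoint, so the prescription is consistent.

Extend $\phi$ to $\mathbb R^n$. Convolve the extension with a smooth even probability density supported in the ball of radius $\zeta/2$. The resulting function $\varphi$ is smooth and has a $1$-Lipschitz gradient. It vanishes near $G(d)$ and agrees with the prescribed affine function near $d$. ∎

### 7.7 Proof of Theorem 4.2

*Constants.* For $p<1$, put
$$\psi(p)=\frac{p(1-tp)}{1-p},\qquad\text{so that}\qquad \chi(p)=(1-p)(c-\psi(p)).$$
The polynomial $\chi$ is negative immediately to the right of $p_-$. Choose $p_-<p_1<p_2<1$ such that $\psi>c$ on $[p_1,p_2]$ and $t(p_2-p_-)\le\eta/2$.

Let $\lambda^2=\min_{[p_1,p_2]}\psi$. Choose $\zeta$ as in Lemma 4.1, with $\zeta^2\le\eta/2$. For large $s$, there is an integer $n$ with $p:=s/n\in[p_1,p_2]$. Since $\psi(p)>0$, we have $k\le ts<n$.

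*The family.* After scaling all variables by a common positive factor, assume $u\ge\mathbf 1$. Let $\bar x=p\mathbf 1$. For each $S\subset\{1,\dots,n\}$ with $|S|=s$, set
$$d_S=\mathbf 1_S-\bar x,\qquad\text{so that}\qquad \|d_S\|^2=s(1-p).$$
Let $\varphi_S$ be given by Lemma 4.1 for $d_S$, and define
$$f_0(x)=\frac a2\|x-\bar x\|^2,\qquad f_S(x)=f_0(x)-a\delta\,\varphi_S(x-\bar x).$$
The Hessian of $f_S$ lies between $a(1-\delta)I=\mu I$ and $a(1+\delta)I=LI$. Lemma 4.1 also gives $f_S(\mathbf 1_S)=0$ and $\nabla f_S(\mathbf 1_S)=0$. Thus both assumptions hold, with $x^*=\mathbf 1_S$.

*Sparse points are far from $\bar x$.* Every $y\in C_k$ satisfies
$$\|y-\bar x\|^2\ge(n-k)p^2\ge\psi(p)\,s(1-p)\ge\lambda^2\|d_S\|^2.\tag{14}$$

*Fixed directions are almost orthogonal to $d_S$.* Fix a unit vector $r$, and let $X_1,\dots,X_n$ be independent Bernoulli variables with mean $p$. Hoeffding's inequality gives
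$$\Pr\Big(\Big|\sum_ir_i(X_i-p)\Big|>\zeta\sqrt{s(1-p)}\Big)\le2e^{-2\zeta^2s(1-p)} .$$
The value $s=np$ is a mode of $\sum_iX_i$, so it has probability at least $1/(n+1)$. Conditioning on this value produces a uniformly random $S$. Hence, for every fixed $r\in\mathbb R^n$,
$$\Pr\big(|\langle r,d_S\rangle|>\zeta\|r\|\|d_S\|\big)\le2(n+1)e^{-2\zeta^2(1-p_2)s}.\tag{15}$$

*The answers reveal nothing.* Fix the random choices of the method, and answer its at most $N$ queries according to $f_0$. This produces answer points $y_1,\dots,y_N\in C_k$ and an output $\hat x$, none of which depends on $S$.

Call $S$ *good* if $|\langle r,d_S\rangle|\le\zeta\|r\|\|d_S\|$ for all of the vectors $r=y_i-\bar x$ and for $r=\hat x-\bar x$. Put $\beta=\zeta^2(1-p_2)/2$ and let $N\le e^{\beta s}$. By (15), the probability that $S$ is not good is at most
$$4(n+1)e^{-3\beta s}\le e^{-\beta s}$$
for all large $s$.

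Suppose that $S$ is good. By (14), each $y_i-\bar x$ lies in $G(d_S)$, so $f_S=f_0$ near $y_i$. If $h_i$ is the corresponding query, $y_i$ minimizes $f_0+h_i$. It is therefore a local minimizer of $f_S+h_i$, and by strong convexity it is the unique global one. All derivatives at $y_i$ also agree. By induction, the method receives the same answers on $f_S$ as on $f_0$ and returns the same $\hat x$.

*The error.* With $r=\hat x-\bar x$,
$$\|\hat x-x^*\|^2=\|r-d_S\|^2\ge(1-\zeta^2)\|d_S\|^2=(1-\zeta^2)(1-p)\|x^*\|^2 .$$
Since $(1-\zeta^2)(1-p)\ge1-p_--\eta$, this proves (i).

If $\hat x\in C_{b\cap k}$, then $r\in G(d_S)$ by (14). Hence
$$f_S(\hat x)=f_0(\hat x)\ge\frac a2(n-k)p^2 .$$
Also $\langle\bar x,d_S\rangle=0$, so $-\bar x\in G(d_S)$ and $f_S(0)=\frac a2np^2$. The quotient in (ii) is therefore at least
$$1-\frac kn\ge1-tp\ge1-tp_--\eta .$$
Averaging over the random choices of the method completes the proof. ∎

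### 7.8 Proof of Proposition 5.1

Lemma 3.2 applies to the vector of singular values.

For Lemma 3.1, the difference between the two sides depends on $v$ only through
$$\gamma\|v\|^2-2\langle w-(1-\gamma)x,\,v\rangle .$$
The matrices $w$ and $x$ are diagonal in the same pair of singular bases. By the Eckart–Young theorem, this expression has a minimizer over matrices of rank at most $s$ that is diagonal in those bases, with at most $s$ nonzero entries. The vector lemma applies to that minimizer, so the inequality holds for every $v$ of rank at most $s$. The rest of Sections 7.4 and 7.5 is unchanged.

For the lower bound, take $\bar x=pI$ and $x^*=\operatorname{Diag}(\mathbf 1_S)$. The Eckart–Young theorem gives (14) for matrices of rank at most $k$. Inequality (15) still holds, because $\langle r,d_S\rangle$ involves only the diagonal of $r$, whose norm is at most $\|r\|$. Lemma 4.1 holds in any Euclidean space, so the remainder of Section 7.7 applies. ∎

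## References

[1] The source paper, introducing the quasi-Newton penalty decomposition algorithm PDA-QN for cardinality bound-constrained optimization. Its title and authors were not shown in the copy used here.

[2] F. Andersson, M. Carlsson, C. Olsson. Convex envelopes for fixed rank approximation. *Optim. Lett.* 11, 2017.

[3] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.

[4] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* 22, 2021.

[5] K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. *ICML*, 2022.

[6] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018.

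[7] A. Beck, Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.

[8] A. Beck, N. Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. *Math. Oper. Res.* 41, 2016.

[9] H.-Y. Gao, A. G. Bruce. WaveShrink with firm shrinkage. *Statist. Sinica* 7, 1997.

[10] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40, 2011.

[11] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

[12] M. Lapucci, T. Levato, M. Sciandrone. Convergent inexact penalty decomposition methods for cardinality-constrained problems. *J. Optim. Theory Appl.* 188, 2021.

[13] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

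[14] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, M. Jaggi. Dynamic model pruning with feedback. *ICLR*, 2020.

[15] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9, 2020.

[16] Z. Lu, Y. Zhang. Sparse approximation via penalty decomposition methods. *SIAM J. Optim.* 23, 2013.

[17] A. Mousavi, M. Kimiaei, S. Babaie-Kafaki, V. Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383, 2026.

[20] J. Shen, P. Li. A tight bound of hard thresholding. *J. Mach. Learn. Res.* 18, 2018.

[21] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.
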